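# A Short Proof of the Lifted Generalized Order Constraints for the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dial-a-ride problem, a fleet of shared vehicles must take each user from a pick-up node to a drop-off node. Cordeau's branch-and-cut algorithm for this problem rests on several families of valid inequalities. Its principal theoretical result is the validity of two liftings of the generalized order constraints, originally established by two separate case analyses. This paper derives both liftings, for any $m\ge 2$ disjoint node sets of arbitrary sizes, from a single chain of intervals in a linear order. Self-contained proofs are also given for the six other propositions in the 2003 version of Cordeau's paper. As in the original, the proof for infeasible path inequalities assumes that travel times satisfy the triangle inequality.

*Subject classifications:* Integer programming: valid inequalities. Transportation: pickup and delivery.

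## 1 Introduction

The Dial-a-Ride Problem (DARP) asks for least-cost vehicle routes that carry each user from a pick-up node to a drop-off node. Routes are subject to capacities, time windows and limits on durations and ride times. Many useful cutting planes, however, depend only on the fact that a user is picked up before being dropped off.

Cordeau (2003) proved eight propositions on valid inequalities for the DARP. None is labeled as the main theorem. We take the main result to be his Propositions 5 and 6, which lift the generalized order constraints in two ways and are the only ones whose proofs require an appendix. Those proofs fix a lifted arc used by a solution and then locate two node sets that are not visited consecutively. With two inequalities, two kinds of arc in each and two sets to locate, eight arguments are needed.

The aim of this paper is to replace them with one. We write the routes one after another and observe that, if all the sets but one are visited consecutively, their order is forced. Every lifted arc either points backward in this order or jumps over a set, so it cannot be used. The argument does not distinguish between the two liftings or between kinds of arc, and it invokes no earlier result, not even the unlifted inequality. We prove the other six propositions in the same setting, so that all eight are covered. Only the last needs travel times, and it needs them to satisfy the triangle inequality.

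Section 2 reviews earlier work and Section 3 introduces the linear order. Section 4 gives the main proof, followed by the other families. Section 5 concludes.

## 2 Literature Review

Balas et al. (1995) studied the asymmetric traveling salesman problem with precedence constraints, for which they introduced predecessor, successor and precedence cycle breaking inequalities. Ruland and Rodin (1997) gave generalized order constraints, which are closely related to the last of these families, and order matching constraints for the undirected pickup and delivery problem. Dumitrescu et al. (2010) continued the polyhedral study of that problem.

The closest work is that of Cordeau (2003), later published as Cordeau (2006). Besides lifting the generalized order constraints, he strengthened the subtour elimination constraints and the $D_k^+$ and $D_k^-$ inequalities of Grötschel and Padberg (1985), extended the order matching constraints, and derived path inequalities from ride time limits. Inequalities from his paper were later used by Ropke et al. (2007) and Schulz and Pfeiffer (2022), among others. Our proposition numbers and comparisons refer to the 2003 text. We know of no later work that simplifies the proof of the two liftings.

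Several ideas used below come from this literature. Cordeau observed that at most one lifted arc is used, so that two sets with slack suffice, and he propagated precedence from each set to the next. That consecutively visited sets cannot precede one another cyclically is the idea behind the unlifted inequalities of Balas et al. (1995) and Ruland and Rodin (1997). Schulz and Pfeiffer (2022) likewise use precedence between fixed paths to eliminate arcs during branching, and discarding an arc that would skip a required intermediate node is standard in precedence-constrained routing. Our contribution is to open the cycle of sets at its one exceptional member instead of at the lifted arc. This choice removes the case analysis.

## 3 Formulation

Let $P=\{1,\dots,n\}$ and $D=\{n+1,\dots,2n\}$ be the pick-up and drop-off nodes, and let $V=P\cup D$. A *solution* is a collection of routes from depot $0$ to depot $2n+1$ that together visit each node of $V$ once. For every user $i$, nodes $i$ and $n+i$ lie on the same route, in that order. An inequality is *valid* if every feasible solution satisfies it. The side constraints play no role before Section 4.4.

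Set $x_{uv}=1$ if some vehicle travels directly from $u$ to $v$, and $x_{uv}=0$ otherwise. In the first case the arc $(u,v)$ is *used*. For an arc set $F$ and node sets $S$ and $T$, write

$$x(F)=\sum_{(u,v)\in F}x_{uv},\qquad x(S:T)=\sum_{u\in S}\sum_{v\in T}x_{uv},\qquad x(S)=x(S:S).$$

Given a solution, list its routes one after another, omitting the depots. This defines a linear order $\prec$ on $V$ with two properties:

- **(O1)** $i\prec n+i$ for every user $i$;
- **(O2)** if $u,v\in V$ and $(u,v)$ is used, then $v$ comes immediately after $u$.

An *interval* is a nonempty set of consecutive nodes in this order. If $X$ and $Y$ are disjoint intervals and some node of $X$ precedes some node of $Y$, then all of $X$ precedes all of $Y$. We then write $X\prec Y$.

A set $S$ made up of $r$ maximal intervals contains $|S|-r$ pairs of consecutive nodes. By (O2), every nonempty $S\subseteq V$ therefore satisfies

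$$x(S)\le |S|-1,\qquad\text{and}\qquad x(S)\le |S|-2\ \text{ if $S$ is not an interval.}\tag{1}$$

## 4 Valid Inequalities

In each proof we fix a feasible solution and its order $\prec$.

### 4.1 Generalized order constraints

Let $m\ge2$, and read indices modulo $m$. Consider pairwise disjoint sets $U_1,\dots,U_m\subseteq V$ and users $i_1,\dots,i_m$ such that $i_l,\,n+i_{l+1}\in U_l$ for every $l$. Put

$$R=\sum_{l=1}^m|U_l|-m-1.$$

The generalized order constraint is $\sum_l x(U_l)\le R$. Its liftings in Propositions 5 and 6 of Cordeau (2003) are

$$\sum_{l=1}^m x(U_l)+\sum_{l=2}^{m-1}x_{i_1,i_l}+\sum_{l=3}^{m}x_{i_1,n+i_l}\le R,\tag{2}$$

$$\sum_{l=1}^m x(U_l)+\sum_{l=2}^{m-2}x_{n+i_1,i_l}+\sum_{l=2}^{m-1}x_{n+i_1,n+i_l}\le R.\tag{3}$$

Call $i_l$ and $n+i_{l+1}$ the *terminals* of $U_l$. A *chord* is an arc from a terminal of $U_a$ to a terminal of $U_b$, where $b\not\equiv a,\,a-1\pmod m$.

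The lifted arcs in (2) go from the terminal $i_1$ of $U_1$ to terminals of $U_2,\dots,U_{m-1}$. Those in (3) go from the terminal $n+i_1$ of $U_m$ to terminals of $U_1,\dots,U_{m-2}$. In each case they are chords with a common tail.

**Proposition 1.** Let $F$ be a set of chords with a common tail or a common head. Then

$$\sum_{l=1}^m x(U_l)+x(F)\le R\tag{4}$$

is valid for the DARP. In particular, (2) and (3) are valid.

**Proof.** At most one arc of $F$ is used. If two of the sets $U_l$ are not intervals, (1) gives $\sum_l x(U_l)\le R-1$, and (4) follows.

Otherwise, shift the indices cyclically so that $U_1,\dots,U_{m-1}$ are intervals. This does not change which arcs are chords. Since $i_l\in U_l$ precedes $n+i_l\in U_{l-1}$ for every $l$, we have the chain of disjoint intervals

$$\{i_m\}\prec U_{m-1}\prec\dots\prec U_1\prec\{n+i_1\}.\tag{5}$$

Its two ends are the terminals of $U_m$. Hence $U_m$ is not an interval, and (1) gives $\sum_l x(U_l)\le R$.

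All terminals appear in (5). By (O2), a used arc between terminals either stays in one member of the chain or passes to the next. It thus goes from some $U_a$ to $U_a$ or $U_{a-1}$, and is not a chord. Therefore $x(F)=0$. $\square$

**Example.** Take $U_1=\{i,n+j\}$, $U_2=\{j,n+k\}$ and $U_3=\{k,n+i\}$. If $U_1$ and $U_2$ are intervals, the chain is

$$\{k\}\prec\{j,n+k\}\prec\{i,n+j\}\prec\{n+i\}.$$

The chords are the arcs from $U_1$ to $U_2$, from $U_2$ to $U_3$ and from $U_3$ to $U_1$. Each points backward or skips a member of the chain.

**Remark 1.** Suppose that $m\ge3$, that $|U_l|=2$ for every $l$, and that there are no side constraints. Then chords are the only arcs between terminals that can be lifted. Given any other such arc, shift the indices so that neither end is in $U_m$. Let one vehicle follow (5), with each pair ordered so that the arc is used, and then serve the remaining users. This solution has $\sum_l x(U_l)=m-1=R$, so the coefficient of the arc cannot be increased.

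### 4.2 Subtour elimination constraints

For $S\subseteq V$, define

$$\sigma(S)=\{n+i: i\in S\cap P\}\setminus S,\qquad \pi(S)=\{i\in P: n+i\in S\}\setminus S.$$

The next statement combines Propositions 1 and 2 of Cordeau (2003). These inequalities are weaker forms of the successor and predecessor inequalities of Balas et al. (1995), and the proof uses the familiar device of looking at the first or last node of a set.

**Proposition 2.** For every nonempty $S\subseteq V$, the inequalities

$$x(S)+x(\sigma(S):S)\le|S|-1,\tag{6}$$

$$x(S)+x(S:\pi(S))\le|S|-1\tag{7}$$

are valid for the DARP.

**Proof.** Every arc in (6) has its head in $S$, and at most one used arc enters each node. By (O1), no node of $S\cup\sigma(S)$ precedes the first node of $S$, so no used arc in (6) enters that node. Likewise, every arc in (7) has its tail in $S$, and no used arc in (7) leaves the last node of $S$. $\square$

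Propositions 3 and 4 of Cordeau (2003) lift the inequalities of Grötschel and Padberg (1985). The following proof does not assume the validity of the latter.

**Proposition 3.** Let $S=\{v_1,\dots,v_h\}\subseteq V$ have $h\ge3$ nodes. The inequalities

$$\sum_{j=1}^{h-1}x_{v_j,v_{j+1}}+x_{v_h,v_1}+2\sum_{j=2}^{h-1}x_{v_j,v_1}+\sum_{j=3}^{h-1}\sum_{l=2}^{j-1}x_{v_j,v_l}+x(\sigma(S):\{v_1\})\le h-1,\tag{8}$$

$$\sum_{j=1}^{h-1}x_{v_j,v_{j+1}}+x_{v_h,v_1}+2\sum_{j=3}^{h}x_{v_1,v_j}+\sum_{j=4}^{h}\sum_{l=3}^{j-1}x_{v_j,v_l}+x(\{v_1\}:\pi(S))\le h-1\tag{9}$$

are valid for the DARP.

**Proof.** If no arc with coefficient 2 is used, (8) follows from (6). Suppose then that $(v_j,v_1)$ is used, where $2\le j\le h-1$. No other used arc enters $v_1$. The set $E$ of used arcs appearing in (8) therefore lies within $S$, and the left-hand side equals $|E|+1$.

A violation would require $E$ to be a path through all $h$ nodes of $S$. The only arc in (8) leaving $v_h$ is the unused arc $(v_h,v_1)$, so this path would end at $v_h$. On its way from $v_1$ to $v_h$ it would leave $\{v_1,\dots,v_j\}$. But the only arc in (8) leaving this set is $(v_j,v_{j+1})$, which is unused because $v_j$ is followed by $v_1$. This proves (8).

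Now reverse the order and all arcs, and exchange the roles of pick-ups and drop-offs. This preserves (O1) and (O2) and exchanges $\sigma$ with $\pi$. Applying (8) to the reversed solution, with $S$ listed as $v_1,v_h,v_{h-1},\dots,v_2$, gives (9). $\square$

### 4.3 Order matching constraints

Proposition 7 of Cordeau (2003) is obtained by adding inequalities already proved.

**Proposition 4.** Let $i_1,\dots,i_m$ be distinct users. Let $H,T_1,\dots,T_m\subseteq V$ satisfy $\{i_h,n+i_h\}\subseteq T_h$ and $H\cap T_h=\{i_h\}$ for every $h$. Then

$$x(H)+\sum_{h=1}^m x(T_h)\le|H|+\sum_{h=1}^m|T_h|-2m\tag{10}$$

is valid for the DARP.

**Proof.** Put $S_h=T_h\setminus\{i_h\}$. Since $i_h\in\pi(S_h)$, inequality (7) gives

$$x(S_h)+x(S_h:\{i_h\})\le|T_h|-2\qquad(h=1,\dots,m).$$

Moreover,

$$x(H)+\sum_{h=1}^m x(\{i_h\}:S_h)\le|H|,$$

because the arcs on the left are distinct and have their tails in $H$. The sum of these $m+1$ inequalities is (10). $\square$

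**Remark 2.** The same sum applies to fractional points. Thus (10) cuts off no nonnegative point that satisfies (7) and has outflow at most one at each node of $V$.

### 4.4 Infeasible path inequalities

Let $t_{uv}$ be the travel time from $u$ to $v$, and let $d_v\ge0$ be the service duration at $v$. The ride time of user $i$ runs from the end of service at $i$ to the start of service at $n+i$, and may not exceed $L$. The last statement is Proposition 8 of Cordeau (2003). He invokes the triangle inequality within the proof, and we state it as a hypothesis. The argument is essentially his and is included for completeness.

**Proposition 5.** Assume that travel times satisfy the triangle inequality. Let $i\in P$ and $p\ge1$, and let $i,k_1,\dots,k_p,n+i$ be distinct nodes of $V$ with

$$t_{i,k_1}+d_{k_1}+t_{k_1,k_2}+\dots+d_{k_p}+t_{k_p,n+i}>L.\tag{11}$$

Then

$$x_{i,k_1}+\sum_{h=1}^{p-1}x_{k_h,k_{h+1}}+x_{k_p,n+i}\le p-1\tag{12}$$

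is valid for the DARP.

**Proof.** If (12) fails, at most one of the $p+1$ arcs of the path is unused. Delete that arc, or any one arc if all are used. The two remaining pieces are disjoint intervals, the first containing $i$ and the second containing $n+i$. They therefore lie on the same route, with the first before the second. That route visits $i,k_1,\dots,k_p,n+i$ in this order. By the triangle inequality and the nonnegativity of service and waiting times, the ride time of user $i$ is at least the left-hand side of (11). This contradicts feasibility. $\square$

## 5 Conclusion

Both of Cordeau's liftings of the generalized order constraints follow from the chain (5). Either two sets have slack, which pays for a lifted arc, or the order of the sets is forced and no chord is used. The same proof yields the unlifted constraint and allows any set of chords with a common tail or head. Propositions 1–4 use only (O1) and (O2), so they also hold in any routing model whose solutions admit a linear order with these two properties.

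## References

E. Balas, M. Fischetti and W.R. Pulleyblank. "The Precedence-Constrained Asymmetric Traveling Salesman Polytope." *Mathematical Programming*, **68**:241–265 (1995).

J.-F. Cordeau. "A Branch-and-Cut Algorithm for the Dial-a-Ride Problem." Manuscript, HEC Montréal, September 5, 2003.

J.-F. Cordeau. "A Branch-and-Cut Algorithm for the Dial-a-Ride Problem." *Operations Research*, **54**:573–586 (2006).

I. Dumitrescu, S. Ropke, J.-F. Cordeau and G. Laporte. "The Traveling Salesman Problem with Pickup and Delivery: Polyhedral Results and a Branch-and-Cut Algorithm." *Mathematical Programming*, **121**:269–305 (2010).

M. Grötschel and M.W. Padberg. "Polyhedral Theory." In E.L. Lawler, J.K. Lenstra, A.H.G. Rinnooy Kan and D.B. Shmoys, editors, *The Traveling Salesman Problem*, pages 251–305. Wiley, New York, 1985.

S. Ropke, J.-F. Cordeau and G. Laporte. "Models and Branch-and-Cut Algorithms for Pickup and Delivery Problems with Time Windows." *Networks*, **49**:258–272 (2007).

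K.S. Ruland and E.Y. Rodin. "The Pickup and Delivery Problem: Faces and Branch-and-Cut Algorithm." *Computers and Mathematics with Applications*, **33**:1–13 (1997).

A. Schulz and C. Pfeiffer. "A Branch-and-Cut Algorithm for an Urban Dial-a-Ride Problem." arXiv:2208.00805 (2022).
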